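\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsR}{\epsilon_R}
\newcommand{\bg}{\bar{\gamma}}

\title{A one-lemma complexity analysis of regularization methods
for implicitly constrained least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares problems governed by a state equation are commonly solved by
eliminating the state and applying a regularized Gauss-Newton or gradient
method. Onwunta and Royer proved that such a method brings the residual below
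$\epsR$, or the scaled gradient below $\epsg$, within
$\cO(\log(\epsR^{-1})\epsg^{-2})$ iterations. In this paper, we derive their
theorem from a single inequality, which states that an explicit potential
loses at least one unit per iteration. The proof uses no estimate of the step
length, no upper bound on the sequence of regularization parameters, and no
separate counts of accepted and rejected steps. It also covers inexact steps,
and it improves the dependence of the bound on both the inexactness tolerance
and the initial regularization parameter.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In optimal control and inverse problems, one often fits the solution of a
partial differential equation to a target by acting on a control variable.
When the equation determines the state uniquely, the state can be eliminated,
which leaves a nonlinear least-squares problem in the control
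alone~\cite{Troltzsch}. Each evaluation of the new objective requires a
simulation, so it is useful to know how many evaluations an algorithm may
need.

For least squares, Cartis, Gould and Toint~\cite{CGT13} proposed to measure
the effort needed to make either the residual or the gradient of its norm
small. Complexity bounds with a mild dependence on the residual tolerance
followed~\cite{CGT15,GRS19}. Onwunta and Royer~\cite[Theorem~3.1]{OR} obtained
a logarithmic dependence for a quadratic regularization method designed for
implicit constraints. Their proof has the four stages that are standard in the
area~\cite[Chapter~2]{CGT22}. It estimates the model decrease, bounds the
regularization parameter over the whole run, counts the successful iterations,
and compares this count with that of the unsuccessful ones. In~\cite{OR}, the
second stage goes through a bound on the step length and a quadratic
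inequality. It can be shortened by noting that a sufficiently regularized
model lies above the objective, as done for related methods by
Nesterov~\cite{Nesterov} and by Marumo, Okuno and Takeda~\cite{MOT}. All four
stages remain after this shortcut, and three of them concern the history of
the run.

Meanwhile, a different technique is in use for evolution strategies. Akimoto,
Auger and Glasmachers~\cite[Section~4]{AAG} add to the logarithm of the error
a logarithmic penalty for a badly tuned step size. They then show that the sum
decreases in expectation, whether the step size is too small, too large or
adequate. Potentials that couple the objective with the regularization
parameter also appear in the study of stochastic Levenberg-Marquardt
methods~\cite{BDKR}.

In this paper, we replace the four stages by one lemma about one iteration.
An iteration either moves the regularization parameter a factor of two closer
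to a fixed reference value, or reduces the objective by a fixed fraction, and
a single potential records both kinds of progress. We borrow the form of the
potential and the split into three cases from~\cite{AAG}, and the majorization
argument from~\cite{Nesterov,MOT}. The reduction of the objective is Polyak's
gradient domination argument~\cite{Polyak}, which is also used in~\cite{OR}.
Our contribution is to combine these ideas into a short, self-contained proof.
The resulting bounds improve on those stated in~\cite{OR} in two ways. The
initial regularization parameter only enters through an additive logarithm,
and solving the subproblems with tolerance $\theta$ costs a factor
$(1-\theta^2)^{-1}$ instead of $(1-\theta^2)^{-2}$.

Section~\ref{sec:setup} recalls the problem and the algorithm.
Section~\ref{sec:wcc} contains the proof, first for exact and then for inexact
steps. Section~\ref{sec:example} tests the bound on an example, and
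Section~\ref{sec:conc} concludes.

\section{Least-squares problems with implicit constraints}
\label{sec:setup}

We work in the setting of~\cite{OR}, namely
\begin{equation}
\label{eq:pb}
  \min_{u\in\R^n}\ \tfrac12\|R(y,u)\|^2
  \quad\mbox{subject to}\quad c(y,u)=0,
\end{equation}
with a control $u\in\R^n$, a state $y\in\R^{n_y}$ and a residual
$R(y,u)\in\R^m$. Vector norms are Euclidean and matrix norms are spectral.

\subsection{Reduced problem and its derivatives}

Let $R$ be differentiable and $c$ be continuously differentiable. Suppose
that, for every $u$, the constraint has exactly one solution $y(u)$, at which
the partial Jacobian $c_y$ is invertible. Problem~\eqref{eq:pb} then consists
in minimizing
\[
  \hat J(u):=\tfrac12\|\hat R(u)\|^2,
  \qquad\mbox{where}\quad \hat R(u):=R(y(u),u).
\]
By the implicit function theorem, $\nabla\hat J=\hat G^\T\hat R$, where
\begin{equation}
\label{eq:jac}
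  \hat G=G_u-G_y\,c_y^{-1}c_u
\end{equation}
is the Jacobian of $\hat R$ and $G_y,G_u$ are the partial Jacobians of $R$.

\subsection{Algorithmic framework}

Algorithm~\ref{alg:reg} restates~\cite[Algorithm~2]{OR} with the notation
$R_k=\hat R(u_k)$, $J_k=\hat J(u_k)$ and $g_k=\nabla\hat J(u_k)$. The choices
$H_k=0$ and $H_k=\hat G(u_k)^\T\hat G(u_k)$ give a gradient method and a
regularized Gauss-Newton method, respectively.

\begin{algorithm}[ht]
\caption{Quadratic regularization for the reduced problem}
\label{alg:reg}
\begin{algorithmic}[1]
\REQUIRE $u_0\in\R^n$, $0<\gamma_{\min}\le\gamma_0$ and $\eta\in(0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE Choose a symmetric matrix $H_k$, and let $s_k$ minimize, exactly or
approximately,
\[
  m_k(s):=J_k+g_k^\T s+\tfrac12 s^\T(H_k+\gamma_kI)s.
\]
\STATE Solve the constraint at $u_k+s_k$ and form
$\rho_k=\dfrac{J_k-\hat J(u_k+s_k)}{J_k-m_k(s_k)}$.
\IF{$\rho_k\ge\eta$}
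\STATE \emph{(Successful iteration)} $u_{k+1}=u_k+s_k$,\quad
$\gamma_{k+1}=\max\{\gamma_k/2,\gamma_{\min}\}$.
\ELSE
\STATE \emph{(Unsuccessful iteration)} $u_{k+1}=u_k$,\quad
$\gamma_{k+1}=2\gamma_k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\gamma_k\ge\gamma_{\min}$ by construction, an iteration changes
$\log_2\gamma_k$ by at most one.

\section{Complexity analysis}
\label{sec:wcc}

Given $\epsR,\epsg>0$, we wish to bound the first index $K$ (a priori possibly
infinite) at which
\begin{equation}
\label{eq:stop}
  \|R_k\|\le\epsR\qquad\mbox{or}\qquad\|g_k\|\le\epsg\|R_k\|.
\end{equation}
We suppose that $\|R_0\|>\epsR$, as otherwise $K=0$. Our explicit bounds hold
for all tolerances, while the $\cO(\cdot)$ notation refers to $\epsg\le1$ and
$\epsR\le1/2$. Exact steps are treated in Section~\ref{subsec:exact} and
inexact steps in Section~\ref{subsec:inexact}.

\subsection{Iteration complexity}
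\label{subsec:exact}

Our hypotheses are Assumptions~3.1--3.3 of~\cite{OR}.

\begin{assumption}
\label{as:L}
The gradient of $\hat J$ is Lipschitz continuous with constant $L>0$.
\end{assumption}

\begin{assumption}
\label{as:H}
Every $H_k$ is positive semidefinite and has norm at most $M_H$, for some
constant $M_H>0$.
\end{assumption}

Integrating the gradient along a segment gives
$\hat J(u_k+s)\le J_k+g_k^\T s+\frac L2\|s\|^2$. Because $s^\T H_ks\ge0$, it
follows that
\begin{equation}
\label{eq:major}
  \gamma_k\ge L\quad\Longrightarrow\quad
  \hat J(u_k+s)\le m_k(s)\ \mbox{ for all } s\in\R^n.
\end{equation}
Set $\bg:=\max\{2L,\gamma_{\min}\}$ and $C:=2(M_H+2\bg)/\eta$. Our potential
is
\[
  \Phi_k:=a_k+b_k,\qquad
  a_k:=\frac{C}{\epsg^2}\ln\frac{2J_k}{\epsR^2},\qquad
  b_k:=\left|\log_2\frac{\gamma_k}{\bg}\right|.
\]
It is positive whenever $u_k$ violates~\eqref{eq:stop}, since then
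$2J_k=\|R_k\|^2>\epsR^2$.

\begin{lemma}
\label{le:pot}
Let Assumptions~\ref{as:L} and~\ref{as:H} hold, and let $s_k$ minimize $m_k$.
If $u_k$ and $u_{k+1}$ both violate~\eqref{eq:stop}, then
$\Phi_{k+1}\le\Phi_k-1$.
\end{lemma}

\begin{proof}
Comparing $s_k$ with the step $-g_k/(M_H+\gamma_k)$, and then using
$\|g_k\|^2>2\epsg^2J_k$, we get
\begin{equation}
\label{eq:dec}
  J_k-m_k(s_k)\ \ge\ \frac{\|g_k\|^2}{2(M_H+\gamma_k)}
  \ \ge\ \frac{\epsg^2\,J_k}{M_H+\gamma_k}\ >\ 0.
\end{equation}

\emph{(i) The iteration is unsuccessful.} Then $\rho_k<1$, that is,
$\hat J(u_k+s_k)>m_k(s_k)$, and~\eqref{eq:major} forces $\gamma_k<L$. Hence
$\gamma_{k+1}=2\gamma_k<\bg$, so that $b_{k+1}=b_k-1$, while $a_{k+1}=a_k$.

\emph{(ii) The iteration is successful and $\gamma_k\ge2\bg$.} Then
$\gamma_{k+1}=\gamma_k/2\ge\bg$, so that $b_{k+1}=b_k-1$, while
$a_{k+1}\le a_k$.

\emph{(iii) The iteration is successful and $\gamma_k<2\bg$.} Then
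$\rho_k\ge\eta$ and~\eqref{eq:dec} give
\[
  J_{k+1}\ \le\ \left(1-\frac{\eta\,\epsg^2}{M_H+2\bg}\right)J_k
  \ \le\ e^{-2\epsg^2/C}J_k,
\]
so that $a_{k+1}\le a_k-2$, while $b_{k+1}\le b_k+1$.
\end{proof}

We can now state~\cite[Theorem~3.1]{OR}, with explicit constants.

\begin{theorem}
\label{th:exact}
Let Assumptions~\ref{as:L} and~\ref{as:H} hold. With exact steps,
Algorithm~\ref{alg:reg} reaches a point satisfying~\eqref{eq:stop} after
\begin{equation}
\label{eq:bound}
  K\ \le\ \left\lceil\frac{2C}{\epsg^2}\ln\frac{\|R_0\|}{\epsR}
  +\left|\log_2\frac{\gamma_0}{\bg}\right|\right\rceil
\end{equation}
iterations. In particular, the total number of iterations and the number of
successful ones are both $\cO(\log(\epsR^{-1})\epsg^{-2})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:pot}, every $k<K$ satisfies $0<\Phi_k\le\Phi_0-k$. Therefore
$K\le\lceil\Phi_0\rceil$, which is~\eqref{eq:bound}.
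\end{proof}

This completes the proof of the main theorem. The constant $C$ does not
involve $\gamma_0$, whereas its counterpart in~\cite[Lemma~3.3]{OR} is at
least $\gamma_0/\eta$. The gain comes from dropping the uniform bound on
$\gamma_k$, which can never be smaller than $\gamma_0$.

After initialization, the method needs one state and one residual per
iteration, and a new Jacobian only after a successful iteration. We thus
recover~\cite[Corollary~3.1]{OR}.

\begin{corollary}
\label{co:cost}
In the setting of Theorem~\ref{th:exact}, the numbers of constraint solves,
residual evaluations and evaluations of~\eqref{eq:jac} are each at most
$K+1=\cO(\log(\epsR^{-1})\epsg^{-2})$.
\end{corollary}

\begin{remark}
\label{re:all}
One may also continue the run beyond $K$, for as long as $g_k\neq0$, and count
\emph{all} iterations that violate~\eqref{eq:stop}. This number has the same
order. Indeed, cases (i) and (ii) only require $g_k\ne0$, so at most $b_0$
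iterations precede the first occurrence of case (iii). After it, $\gamma_k$
stays in $[\gamma_{\min},\bg]$, and each point is left after at most
$D:=\log_2(\bg/\gamma_{\min})$ iterations of type (i) and one of type (iii).
Case (iii) occurs at most $\lceil a_0/2\rceil$ times at points
violating~\eqref{eq:stop}, so the count is at most
$b_0+(1+D)\lceil a_0/2\rceil$.
\end{remark}

\subsection{Inexact variants}
\label{subsec:inexact}

For large problems, the model is minimized by an iterative solver. We use the
accuracy requirement of~\cite[Assumption~3.4]{OR}.

\begin{assumption}
\label{as:inex}
There is $\theta\in[0,1)$ such that, for all $k$, the vector
$t_k:=\nabla m_k(s_k)=g_k+(H_k+\gamma_kI)s_k$ satisfies
\[
  \|t_k\|^2\le\frac{\theta^2\gamma_k}{\|H_k\|+\gamma_k}\,\|g_k\|^2.
\]
\end{assumption}

\begin{theorem}
\label{th:inexact}
Under Assumptions~\ref{as:L}, \ref{as:H} and~\ref{as:inex},
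\[
  K\ \le\ \left\lceil\frac{2C}{(1-\theta^2)\epsg^2}\ln\frac{\|R_0\|}{\epsR}
  +\left|\log_2\frac{\gamma_0}{\bg}\right|\right\rceil
  \ =\ \cO\left(\frac{\log(\epsR^{-1})\,\epsg^{-2}}{1-\theta^2}\right).
\]
\end{theorem}

\begin{proof}
Let $\beta=\|H_k\|+\gamma_k$ and $w=-g_k/\beta-s_k$. Expanding $m_k$ around
$s_k$ gives
\[
  J_k-\frac{\|g_k\|^2}{2\beta}\ \ge\ m_k(-g_k/\beta)
  \ \ge\ m_k(s_k)+t_k^\T w+\frac{\gamma_k}{2}\|w\|^2
  \ \ge\ m_k(s_k)-\frac{\|t_k\|^2}{2\gamma_k}.
\]
By Assumption~\ref{as:inex}, we obtain
$J_k-m_k(s_k)\ge(1-\theta^2)\|g_k\|^2/(2\beta)$. If $u_k$
violates~\eqref{eq:stop}, this is at least
$(1-\theta^2)\epsg^2J_k/(M_H+\gamma_k)$. The exactness of $s_k$ entered
Lemma~\ref{le:pot} only through~\eqref{eq:dec}. Hence the lemma and
Theorem~\ref{th:exact} hold with $(1-\theta^2)\epsg^2$ in place of $\epsg^2$
in the definition of $a_k$.
\end{proof}

Theorem~\ref{th:inexact} implies~\cite[Theorem~3.2]{OR}, where the factor is
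$(1-\theta^2)^{-2}$. Corollary~\ref{co:cost} and Remark~\ref{re:all} carry
over under the same substitution.

\section{Analytical illustration}
\label{sec:example}

A scalar example, on which the proofs above do not rely, shows that both terms
of~\eqref{eq:bound} are needed. Let $\epsg\le1/2$, $\epsR<1/e$ and
$\alpha=2\epsg$, and take
\[
  R(y,u)=y,\qquad c(y,u)=y-\alpha u,\qquad u_0=1/\alpha.
\]
We run the exact Gauss-Newton variant ($H_k=\alpha^2$) with $\gamma_{\min}=1$
and $\gamma_0=2^p$ for an integer $p\ge1$. Our assumptions hold with
$L=M_H=1$, so that $\bg=2$ and $C=10/\eta$.

By~\eqref{eq:major}, all iterations are successful. Thus
$\gamma_k=\max\{2^{p-k},1\}$ and
\[
  R_0=1,\qquad
  R_{k+1}=\frac{R_k}{1+\alpha^2/\gamma_k}\ge e^{-\alpha^2/\gamma_k}R_k.
\]
The ratio $|g_k|/|R_k|$ always equals $\alpha>\epsg$, so we must have
$R_K\le\epsR$. This requires
\[
  1<\frac{\ln(\epsR^{-1})}{\alpha^2}\le\sum_{k<K}\frac{1}{\gamma_k}
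  \le1+\max\{K-p,0\}.
\]
Together with Theorem~\ref{th:exact}, we find
\[
  \frac{\ln(\epsR^{-1})}{4\epsg^2}\ \le\ K-(p-1)\ \le\
  \left\lceil\frac{20\ln(\epsR^{-1})}{\eta\,\epsg^2}\right\rceil.
\]
The order of~\eqref{eq:bound} in $\epsR$ and $\epsg$ is therefore sharp for
Algorithm~\ref{alg:reg}, and so is its growth with $\gamma_0$.

\section{Conclusion}
\label{sec:conc}

We have derived the iteration bounds of Onwunta and Royer, for exact and
inexact steps, from the decrease of one potential over one iteration. Because
tuning the regularization parameter counts as progress, there is no need to
bound that parameter along the run or to count rejected steps separately.

Like the original analysis, ours assumes that the state equation is solved
exactly. A natural next question is whether the same potential can absorb the
errors caused by inexact or random constraint solves.

\end{document}
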